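# Dynamical phases of memory capacity in continuous-time RNNs: under bounded disturbances, limit cycles outscale slow points from rank four

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) trained on short-term memory tasks use either slow points or limit cycles, even when the task has no periodic structure. We ask when oscillation increases what a network can remember. We consider continuous-time tanh RNNs of fixed rank $K$ and unrestricted width, whose latent flow has bounded derivatives up to second order. A cue must remain decodable throughout a delay $T$, within a bounded state space, under every disturbance of amplitude $\sigma$. As $\sigma\to0$, the largest number of cues is, up to logarithmic factors,
$$(\sigma T)^{-K}+\sigma^{-K/2}+\sigma^{-(K-3/2)}.$$
The upper bound covers all dynamics. Where they dominate, the three terms are attained by slow manifolds, fixed points and limit cycles, respectively. Slow points therefore attain the optimal exponent at every delay if and only if $K\le3$. From rank four on, at long delays, every network within logarithmic factors of capacity must carry almost all of its memories around large, nearly closed loops. The results concern which solutions exist, not which ones training finds.

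## 1. Introduction

To act on a cue after a delay, a network must keep that cue distinguishable while its state is perturbed. Classical models do this by keeping the state nearly still. Trained networks often keep it moving.

Kurtkaya et al. (2025) found that RNNs solve delay tasks with either *slow-point manifolds* or *limit cycles*. They derived a phase diagram by comparing one toy model of each mechanism. They also cautioned that higher-dimensional latent dynamics could allow more efficient solutions. A comparison of chosen models cannot settle this, and three questions remain. **Q1:** How much can the best network of a given rank remember over a given delay? **Q2:** When does a limit cycle do better than every slow-point solution? **Q3:** Can a memory demand force oscillation?

We answer these questions for memory capacity under bounded disturbances and bounded curvature of the latent flow. (i) We determine the capacity at every fixed rank and every delay, up to logarithms. (ii) We obtain a phase diagram in which limit cycles first improve the exponent at rank four, although they exist from rank two. (iii) We show that in this phase, near-optimal networks must oscillate.

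## 2. Background

*Model.* With time in units of the neuronal time constant, the latent state $\kappa\in\mathbb R^K$ of a low-rank RNN follows
$$\dot\kappa=F(\kappa)+u(t),\qquad F(\kappa)=-\kappa+\sum_{i=1}^N n_i\tanh(m_i\cdot\kappa+b_i),\tag{1}$$
where $n_i,m_i\in\mathbb R^K$. The disturbance $u$ is any measurable function with $|u|\le\sigma$. It may represent distracting input or weights that change within a trial.

We call the network *admissible* if $|F|,|DF|,|D^2F|\le1$ on $[-2,2]^K$. Width and weights are otherwise unrestricted. Using a bound $B$ instead of $1$ replaces $(\sigma,T)$ by $(\sigma/B,BT)$ in the results.

*Task.* We study cue discrimination with an unknown probe time. Cue $j$ sets the initial state. Let $S_j$ be the set of states reachable from it during $[0,T]$ under all disturbances. The network *holds $M$ cues for time $T$* if $S_1,\dots,S_M$ are disjoint subsets of $[-1,1]^K$. Thus one fixed readout, of any form, recovers the cue whenever it is probed. The capacity $M_K(\sigma,T)$ is the largest such $M$ over admissible networks.

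*Earlier work.* Noise limits an analog network to finitely many distinguishable states (Casey, 1996; Maass & Orponen, 1998). Here, simple packing gives $O(\sigma^{-K})$ for $T\ge1$. Burak & Fiete (2012) and Koyluoglu et al. (2017) bound memory stored in diffusing persistent activity. Dinc et al. (2025) analyze the learning of slow points, and Park et al. (2023) study oscillatory alternatives to continuous attractors. Qian & Pehlevan (2026) characterize efficiency and robustness trade-offs, analytically for linear networks. Zhang & Ching (2026) show that rotating linear modes best separate the order of items. We know of no published sharp capacity bound over all nonlinear flows.

## 3. Results

Write $\Lambda=\lceil\log_2(1/\sigma)\rceil$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$.

### 3.1 A scaling law for all mechanisms

**Theorem 1.** *Fix $K\ge1$. For all sufficiently small $\sigma$ and all $1\le T\le\infty$,*
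$$\Lambda^{-C}\,\mathcal M\le M_K(\sigma,T)\le C\Lambda^4\,\mathcal M,\qquad \mathcal M=(\sigma T)^{-K}+\sigma^{-K/2}+\sigma^{3/2-K}.$$

Define the crossover delay by $T_*=\sigma^{-1/2}$ for $K\le3$ and $T_*=\sigma^{-3/(2K)}$ for $K\ge4$. Up to logarithms, the phases are:

| Regime | Capacity | Attained by |
|---|---|---|
| $T\le T_*$ | $(\sigma T)^{-K}$ | a slow manifold |
| $T\ge T_*$, $K\le3$ | $\sigma^{-K/2}$ | stable fixed points |
| $T\ge T_*$, $K\ge4$ | $\sigma^{3/2-K}$ | stable limit cycles |

### 3.2 Memory demands can force oscillation

**Theorem 2.** *Suppose an admissible network holds $M$ cues for time $T$, with undisturbed trajectories $\kappa_j$.*

*(a) At most $C[(\sigma T)^{-K}+\sigma^{-K/2}]$ of these trajectories visit a slow point, meaning $|F|\le\sigma/2$, during $[0,T/2]$.*

*(b) Let $K\ge4$, fix $p\ge1$, and put $\Gamma=\Lambda^p$. Suppose that $\sigma$ is small in terms of $K$ and $p$, and that $M\ge\sigma^{3/2-K}/\Gamma$. In any subinterval of $[0,T]$ of length $\Gamma^{10}T_*$, all but a fraction $C/\Gamma$ of the cues have times $t_1<t_2<t_3$ with*
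$$|\kappa_j(t_2)-\kappa_j(t_1)|\ge\Gamma^{-61},\qquad |\kappa_j(t_3)-\kappa_j(t_1)|\le C\sqrt\sigma .$$

For $T=\infty$, part (a) covers every trajectory that converges to persistent activity. In part (b), the loop has size one up to logarithms, while the gap in it is polynomially small.

### 3.3 Why rank four?

The following picture is informal. Complete proofs are in Methods.

*The cost of error correction.* Linear dynamics cannot keep neighboring memories apart while removing their errors. With bounded curvature, nonlinearity overcomes the disturbance only across a distance $\sqrt\sigma$. A resting memory needs this much room in all $K$ directions, so it occupies volume $\sigma^{K/2}$.

*The cost of motion.* A moving memory can be stretched and corrected in one direction at a time. It needs length one along the flow, $\sqrt\sigma$ in the direction being corrected, and only $\sigma$ in the other $K-2$ directions. Its volume is $\sigma^{K-3/2}$, which is smaller exactly when $K>3$.

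*Intermediate mechanisms.* The main difficulty lies between these cases. Near a hypersurface of slow points, trajectories can turn sharply, and maps between cross-sections have unbounded curvature. We show that such regions are either too small to serve many memories, or detain trajectories long enough for disturbances to cancel the advantage.

## 4. Discussion

*Which mechanism is favored?* For capacity, the answer depends on rank and delay. Up to rank three, no oscillatory or chaotic mechanism improves on slow points by more than logarithmic factors. From rank four on, long delays give limit cycles a polynomial advantage, and no other dynamics improves on their exponent. This gives oscillations a function in an aperiodic task that is independent of the learning rule.

*What remains open?* The limit cycles are constructed by hand, with no bound on width or weights, and the logarithmic losses are large. We do not treat gradient descent or the self-timed response used by Kurtkaya et al. The theorems also concern worst-case disturbances. Gaussian noise accumulates more slowly and may have a different critical rank.

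# Methods

## S1. Upper bounds

This section applies to every $C^2$ field with bounded derivatives. Multiply $F$ by a cutoff equal to one near $[-1,1]^K$ and rescale time by a constant. We may then assume $|F|,|DF|,|D^2F|\le1$ on $\mathbb R^K$. Let $\varphi_s$ be the undisturbed flow. Balls $B(x,\cdot)$ are Euclidean. We use
$$|F((1-a)z+az')-(1-a)F(z)-aF(z')|\le|z-z'|^2/8,\qquad 0\le a\le1.\tag{S1}$$

### S1.1 Slow points: proof of Theorem 2(a)

Suppose two cues visit slow points $z,z'$ by time $T/2$, with $|z-z'|\le\min(\sqrt\sigma,\sigma T/8)$. By (S1), $|F|\le5\sigma/8$ on the segment joining them. A disturbance can therefore move the state from $z$ to $z'$ at speed $\sigma/4$, within time $T/2$. This contradicts disjointness. Packing the cube proves the claim. ∎

Until Section S1.6, assume $K\ge3$.

### S1.2 Local scales

Fix $x$ with $F(x)\ne0$. Let $A=DF(x)$ have largest singular values $\alpha_1\ge\alpha_2$. For $\tau>0$ define
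$$\|y\|^2=|y|^2+\tau^2|Ay|^2,\quad V=\|F(x)\|,\quad \lambda=\alpha_1+\sqrt V,\quad\mu=\alpha_2+\sqrt V .$$
Choose $\tau$ by
$$\tau\left(|\operatorname{tr}A|+\sqrt{\lambda\mu}\right)=1.\tag{S2}$$
The left side increases strictly from $0$ to $\infty$, so $\tau$ is unique. Put
$$k=\tau\lambda,\qquad L=1/(k\mu).$$
Here $k$ measures the anisotropy of the local norm $\|\cdot\|$, and $L$ will be a lingering time.

Since $\tau^2\lambda\mu\le1$, $|\operatorname{tr}A|\le K\lambda$ and $V\le\mu^2$, we have
$$\tau\mu\le1,\quad \tau\le L\lesssim1/\mu,\quad 1\lesssim k\le\sqrt{\lambda/\mu},\quad k\tau^2V\le1 .\tag{S3}$$
Also $|y|\le\|y\|\lesssim k|y|$. Because $\tau\alpha_2\le1$, volume in the local norm is at most $Ck$ times Euclidean volume.

From $V\le1+\tau\le1+V^{-1/2}$ we get $V,\lambda,\mu\lesssim1$. Then $V\lesssim k|F(x)|$ and $k\lesssim V^{-1/4}$ give
$$V\lesssim|F(x)|^{4/5}.\tag{S4}$$

**Lemma 1 (lingering).** *Use the local norm at $x$.*

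*(a) On $B(x,\mu)$, $\|DF\|\lesssim1/\tau$.*

*(b) Suppose $|F(x)|\ge\sigma/2$. For a constant $c_0>0$, the following holds for duration $c_0L$ in one direction of time, called the calm direction. Every disturbed path starting at $\|z-x\|\le c_0\mu$ stays in $B(x,\mu)$. The distance between two such paths with the same disturbance grows by at most a factor $C$.*

*Proof.* Let $A_0$ be the best rank-one approximation of $A$, and let $\gamma=\operatorname{tr}A_0$. Then $A_0^2=\gamma A_0$ and $|\gamma-\operatorname{tr}A|\le K\mu$. Hence
$$|\gamma|+\sqrt{\lambda\mu}\asymp1/\tau,\qquad \|y\|\asymp|y|+\tau|A_0y| .$$
It follows that $\|A_0\|\lesssim1/\tau$. On $B(x,\mu)$ we have $|DF-A_0|\le2\mu$, so $\|DF-A_0\|\lesssim k\mu=1/L$. This proves (a).

Reverse time if necessary so that $\gamma\le0$. Then $e^{sA_0}=I+g(s)A_0$, with $0\le g(s)\le\min(s,1/|\gamma|)$. If $|\gamma|\ge\sqrt{\lambda\mu}$, then $1/|\gamma|\lesssim\tau$. Otherwise $L\asymp\tau$. In both cases $g(s)\lesssim\tau$ for $s\le L$. Since $A_0e^{sA_0}=e^{\gamma s}A_0$, we obtain $\|e^{sA_0}\|\lesssim1$ for $0\le s\le L$.

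Moreover $\|F(x)+u\|\lesssim V+k\sigma\lesssim\mu/L$. Variation of constants and Grönwall's inequality give
$$\|z(s)-x\|\lesssim\|z(0)-x\|+\mu s/L$$
while the path is in the ball. For small $c_0$ it cannot leave. The same estimate without the forcing term bounds the difference of two paths. ∎

Along an undisturbed trajectory $x(t)$, write $\|\cdot\|_t$ for the local norm and $f(t)=F(x(t))$.

**Lemma 2 (variation of the norm).** *The function $\tau(t)$ is locally Lipschitz. Almost everywhere, for fixed $y$,*
$$|\dot\tau|\lesssim1,\qquad \Big|\tfrac{d}{dt}\|y\|_t^2\Big|\lesssim\|y\|_t^2/\tau .$$
*If $|f(t)|\ge\sigma/2$ and $s$ is within $c_0L(t)$ of $t$ in the calm direction, then $\|y\|_s\lesssim\|y\|_t$.*

*Proof.* We have $|\dot A|\le|f|\le\mu^2\le\tau^{-2}$ and $\dot f=Af$. With $\tau$ held fixed, Lemma 1(a) shows that $V,\lambda,\mu$ and the bracket in (S2) change at relative rate $O(1/\tau)$. The bracket is nondecreasing in $\tau$, so restoring (S2) changes $\log\tau$ by at most the change in the bracket's logarithm. Hence $|\dot\tau|\lesssim1$. Differentiating the norm gives the second bound.

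For the last claim, $|A(s)y|\le|A(t)y|+\mu(t)|y|$, so it suffices to show $\tau(s)\lesssim\tau(t)$. If $|\operatorname{tr}A|\ge2K\sqrt{\lambda\mu}$ at time $t$, the trace keeps half its size on $B(x(t),\mu)$, and (S2) gives the bound. Otherwise $L(t)\lesssim\tau(t)$, and $|\dot\tau|\lesssim1$ gives it. ∎

### S1.3 Dynamics transverse to a trajectory

Suppose $|f|\ge\sigma/2$ on a time interval. Let $N_t$ be the orthogonal complement of $f(t)$ in the local norm, and let $\Pi_t$ be the orthogonal projection onto it. Set
$$\Psi(s,t)=\Pi_sD\varphi_{s-t}(x(t))\big|_{N_t},\qquad r(t)=\varepsilon\tau\sqrt{\sigma V},$$
where $\varepsilon$ is a small constant. Cross-sections that shrink with the speed go back to Liao's work on singular flows (see Gan & Yang, 2018). We use them in the norm of Section S1.2.

**Lemma 3.** *For $y\in N_t$ with $\|y\|\le2r(t)$, there are $\beta(t,y)$ and $R(t,y)\in N_t$, with $|\beta|\le1/4$ and $\|R\|\le\sigma/8$, such that the following holds. If $u(s)\in N_s$ and*
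$$y(s)=\Psi(s,t)y(t)+\int_t^s\Psi(s,s')\,[R(s',y(s'))+u(s')]\,ds',\tag{S5}$$
*then $z=x+y$ satisfies $\dot z=(1+\beta)F(z)+u$. After a time change, $z$ is therefore a path with disturbance $u/(1+\beta)$.*

*Proof.* Let $\nu(y)=\langle f,y\rangle_t/V^2$, so that $\Pi y=y-\nu(y)f$. Lemmas 1 and 2 give $|\dot\nu(y)|\lesssim\|y\|/(\tau V)$. Write $F(x+y)=f+Ay+Q$. By (S3),
$$\|Q\|\lesssim k|y|^2\le\|y\|^2/(\tau^2V).$$
Define
$$1+\beta=\frac{1-\dot\nu(y)}{\nu(F(x+y))},\qquad R=\Pi[\beta Ay+(1+\beta)Q].$$
Since $r\le\sqrt2\,\varepsilon\tau V$, we have $|\beta|\lesssim\|y\|/(\tau V)\lesssim\varepsilon$ and $\|R\|\lesssim\|y\|^2/(\tau^2V)\lesssim\varepsilon^2\sigma$.

The map $\Psi$ is the propagator of $\dot y=\Pi Ay-\dot\nu(y)f$. Thus (S5) gives
$$\dot z=(1-\dot\nu(y))f+\Pi Ay+R+u.$$
This and $(1+\beta)F(z)+u$ have the same images under both $\nu$ and $\Pi$, so they are equal. ∎

### S1.4 Every moving memory owns a cell

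Consider a window of finite length $T'$ inside $[0,T]$. Shift its start to zero and put $h=T'/20$. Let $x(\cdot)$ be the undisturbed trajectory of cue $j$, and suppose it meets no slow point in the first half of the window.

Call $z$ *captured* if its undisturbed orbit meets, within time $10h$, a point reachable from $x(0)$ within time $10h$. Then $\varphi_{10h}(z)\in S_j$. Consequently, **no point is captured by two different cues**, even from different windows of length $T'$.

**Lemma 4.** *There are a time $t\in[h,3h]$ and a compact set of captured points, called the cell, that lies in $B(x(t),\mu/100)$ and within $C\sqrt\sigma$ of $x([h,4h])$. With all scales taken at the base point $x(t)$, the cell is of one of two kinds.*

- *A passive cell has local volume $\gtrsim(\sigma T')^K$.*
- *An active cell has local volume $\gtrsim(\tau V+\rho)(r+\rho)\rho^{K-2}$, where $\rho\asymp\sigma L$, and $|F|\lesssim V+\rho/\tau$ on it.*

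*Proof.* For $h\le t\le b\le3h$, define the compact symmetric convex set
$$E_t^b=\left\{\int_h^b\Psi(t,s)u(s)\,ds:\ u(s)\in N_s,\ \|u(s)\|_s\le\sigma/4\right\}.$$
Its radius in $\|\cdot\|_t$ is continuous in $(t,b)$, and $\Psi(s,t)E_t^b=E_s^b$.

*Step 1: choose the base point.* If $\operatorname{rad}E_b^b=r(b)$ for some $b$, take the first such $b$ and set $t=b$. Otherwise set $b=3h$, and take the last $t\in[2h,3h]$ with $\operatorname{rad}E_t^b=r(t)$. We call both of these the *contact case*.

If there is no such $t$, choose $t\in[2h,3h]$ to maximize $|\det\Psi(t,2h)|$, computed in the local norms. Then $|\det\Psi(t,s)|\ge1$ for $s\in[2h,3h]$. The Brunn–Minkowski inequality, applied to Riemann sums, gives
$$\operatorname{vol}_{K-1}E_t^b\gtrsim(\sigma h)^{K-1}.\tag{S6}$$

In every case, $\operatorname{rad}E_s^s\le r(s)$ on $[h,b]$ and $\operatorname{rad}E_s^b\le r(s)$ on $[t,b]$.

*Step 2: capture a cross-section.* Given a control $u$ from the definition of $E_b^b$, use $u-R$ in (S5). The solution is then the linear one, which stays in $E_s^s$. Hence every point of $x(b)+E_b^b$ is reachable at a time in $[h,4h]$, with disturbance at most $(\sigma/4+\sigma/8)/(3/4)=\sigma/2$.

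Now let $D=x(t)+\frac12E_t^b$, and solve (S5) with $u=0$ from a point of $D$. While $\|y(s)\|\le2r(s)$, the bound on $R$ gives
$$y(s)\in\tfrac12E_s^b+\tfrac12E_s^b=E_s^b,$$
so in fact $\|y(s)\|\le r(s)$. The solution therefore continues to $s=b$. Every undisturbed orbit from $D$ thus meets $x(b)+E_b^b$ within time $\frac54(b-t)$.

*Step 3: thicken it in the contact case.* Put $\theta=\min(c_0L/2,h)$ and $\rho=c_1\sigma\theta$, with $c_1$ small. Since $\sigma\le2\mu^2$, (S3) gives
$$r\le\varepsilon\sqrt\sigma,\qquad \rho\lesssim c_1\sqrt\sigma,\qquad \sqrt\sigma\lesssim\mu,\qquad \tau V\le\mu.\tag{S7}$$
Thus Lemma 1(b) applies on the local $\rho$-neighborhood of $D$.

We need one steering fact. Suppose two paths have the same disturbance, of size at most $\sigma/2$, and stay within $C\rho$ of each other for a time at least $\theta/2$. Interpolate linearly in time from the first to the second. By (S1), the result has disturbance at most $\sigma/2+C\rho/\theta+C\rho^2$, which is at most $\sigma$ for small $c_1$.

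There are three possibilities.

1. *The interval of length $\theta$ on the calm side of $t$ lies in $[h,b]$.* On it, $\|\Psi(s,t)\|\lesssim1$ by Lemmas 1 and 2. The controls $u(s)=\Psi(s,t)y/\theta$ show that $E_t^b$ contains the ball of radius $\rho$ in $N_t$.
2. *The calm direction is forward and $b<t+\theta$.* Let $z\in D$ and $\|z'-z\|\le\rho$. The undisturbed orbit of $z$ is reachable from time $5\theta/4$ on. During $[5\theta/4,2\theta]$, steer from it to the orbit of $z'$. Thus $z'$ is captured.
3. *The calm direction is backward and $t<h+\theta$.* Then $t<2h$, so $b=t$. Each $z\in D$ ends a path of duration at least $h$, with disturbance at most $\sigma/2$. For $\|z'-z\|\le\rho$, solve backward from $z'$ for time $\theta$ with that same disturbance. Steering onto this path reaches $z'$.

In possibilities 2 and 3, replace $D$ by its closed local $\rho$-neighborhood.

*Step 4: sweep it.* Define the cell as
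$$\bigcup_{0\le s\le\min(\varepsilon\tau,h)}\varphi_s(D).$$
All reaching and flight times used are at most $7h$, so its points are captured.

By Lemma 1(a), $\|D\varphi_s-I\|\lesssim\varepsilon$ near $D$. Also $\|F-f(t)\|\lesssim\varepsilon V$ on the sweep of the unthickened section. Hence $sf(t)+y\mapsto\varphi_s(x(t)+y)$ is bi-Lipschitz with constant 2 for $y\in\frac12E_t^b$. Together with (S7), these bounds give both claims about the location of the cell, for small $\varepsilon$ and $c_1$.

Suppose there is no contact, or $\theta=h$. Then either $D$ contains a full ball of radius $c\sigma h$, or (S6) holds. In the latter case $r\gtrsim\sigma h$, so the sweep has length
$$V\min(\varepsilon\tau,h)\gtrsim\min(r,\sigma h)\gtrsim\sigma h.$$
Either way, the cell is passive.

Otherwise there is contact and $\rho\asymp\sigma L$. Taking $\varepsilon\le c_0/2$ ensures $\varepsilon\tau\le h$. In possibility 1, we have $\rho\le r\lesssim\tau V$, and convexity gives the section volume $\gtrsim r\rho^{K-2}$. In possibilities 2 and 3, the cell contains the $\rho/2$-neighborhood of a bi-Lipschitz rectangle with sides $\asymp\tau V$ and $\asymp r$. Both give the active volume bound. The bound on $|F|$ follows from Lemma 1(a). ∎

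### S1.5 Counting cells

The sublevel estimates below are in the spirit of the quantitative Sard theory of Yomdin (1983).

**Lemma 5.** *A family of disjoint cells from windows of length $T'$ has at most $C\Lambda^4(\sigma T')^{-K}$ passive members and at most $C\Lambda^4\sigma^{3/2-K}$ active members. If $K\ge4$, at most $C\Lambda^4v^{1/5}\sigma^{3/2-K}$ active members have $|F|\le v$ at their base point.*

*Proof.* Group base points by the dyadic sizes of $V,\lambda,\mu,\tau$. Since $V\ge\sigma/2$, there are $O(\Lambda^4)$ groups. Let $Z$ be one group. Volumes in this proof are Euclidean.

First,
$$\operatorname{vol}(Z+B(0,\mu))\lesssim\mu/\lambda.\tag{S8}$$
This is trivial unless $\lambda/\mu$ exceeds a large constant. In that case, $|DF|\gtrsim\lambda$ and $|F|\lesssim\lambda\mu$ on the set. In any cube of side $c\lambda$ meeting the set, one linear component of $F$ has slope $\gtrsim\lambda$ along a fixed direction. The set therefore occupies a fraction $O(\mu/\lambda)$ of that cube, which proves (S8).

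A passive cell has volume $\gtrsim(\sigma T')^K/k$. Since $k\mu/\lambda\le1$, the passive bound follows.

Next, for $x\in Z$ and $w\ge V$, with scales taken at $x$,
$$\operatorname{vol}\{z\in B(x,\mu/8):|F(z)|\le w\}\lesssim w^2\mu^{K-3}/\lambda.\tag{S9}$$
There are three cases.

- If $\alpha_1\le\sqrt V$, then $\lambda\asymp\mu\asymp\sqrt V$, and the volume of the whole ball suffices.
- If $\alpha_2\le\sqrt V<\alpha_1$, monotonicity along the first singular direction gives $O(w\mu^{K-1}/\lambda)$. Here $\mu^2\lesssim w$.
- If $\alpha_2>\sqrt V$, slice parallel to the first two right singular vectors, and project $F$ onto the first two left singular vectors. The resulting planar map has derivative within $\alpha_2/4$ of $\operatorname{diag}(\alpha_1,\alpha_2)$. It is injective with Jacobian $\gtrsim\lambda\mu$. Each slice of the sublevel set thus has area $O(w^2/(\lambda\mu))$.

By (S8), $Z$ is covered by $O(\mu^{1-K}/\lambda)$ balls of radius $\mu/100$ centered in $Z$. Apply (S9) at their centers with $w\asymp V+\rho/\tau$. The active cells of this group then occupy total volume $O(w^2/(\lambda\mu)^2)$, so their number is
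$$\lesssim\frac{w^2}{(\lambda\mu)^2}\cdot\frac{k}{\tau w\,(r+\rho)\rho^{K-2}}
=\frac1{k\mu^2}\cdot\frac{\tau w}{r+\rho}\cdot\rho^{2-K}.$$
Now $\tau w/(r+\rho)\lesssim\tau V/r+1\lesssim\sqrt{V/\sigma}$, and $\rho\asymp\sigma/(k\mu)$. The number is therefore
$$\lesssim\frac{\sqrt V}{\mu}\,(k\mu)^{K-3}\,\sigma^{3/2-K}.$$
We have $\sqrt V\le\mu$ and $k\mu\lesssim\sqrt\mu\lesssim1$, so the prefactor is bounded for $K\ge3$. For $K\ge4$ it is $\lesssim\sqrt{V/\mu}\le V^{1/4}$, which is $\lesssim v^{1/5}$ by (S4). ∎

### S1.6 Completing the upper bounds

*Upper bound in Theorem 1.* Capacity is nonincreasing in $T$, so it suffices to treat finite $T$. For $K\ge3$, Theorem 2(a) counts the cues that meet a slow point in the first half of the delay. The others have disjoint cells with $T'=T$, and Lemma 5 counts them.

For $K\le2$, put $m=(\sigma T)^{-1}+\sigma^{-1/2}$. Section S2.1 gives a one-dimensional field holding $\gtrsim m$ cues. The product of $F$ with $3-K$ copies of it is a three-dimensional field holding $\gtrsim Mm^{3-K}$ cues. The case $K=3$ bounds this by $C\Lambda^4m^3$. Hence $M\lesssim\Lambda^4m^K$. ∎

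*Proof of Theorem 2(b).* Put $n=\lceil\Gamma^6\rceil$, $T'=\Gamma^3T_*$ and $v=\Gamma^{-60}$. The given interval contains $2n$ consecutive windows of length $T'$. For small $\sigma$, each of
$$(\sigma T')^{-K},\qquad \sigma^{-K/2},\qquad v^{1/5}\sigma^{3/2-K}$$
is at most $\Gamma^{-12}\sigma^{3/2-K}$.

Apply Theorem 2(a) and Lemma 5 in each window. Apart from at most
$$Cn\Lambda^4\Gamma^{-12}\sigma^{3/2-K}\lesssim M/\Gamma$$
cues, every cue has in every window an active cell whose base point has speed greater than $v$.

Among these cues, consider those whose $n$ cells from odd windows are pairwise disjoint. Cells of different cues are always disjoint, so Lemma 5 bounds their number by $C\Lambda^4\sigma^{3/2-K}/n\lesssim M/\Gamma$.

Every remaining cue has two intersecting cells from different odd windows. By Lemma 4, its trajectory returns within $C\sqrt\sigma$ of itself. In an intervening even window its speed exceeds $v$. Since $|DF|\le1$, it moves a distance at least $cv$ within a constant time there. Some intermediate point is thus at distance at least $cv/2\ge\Gamma^{-61}$ from the start of the loop. ∎

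## S2. Networks attaining the bounds

Finite sums of tanh units are dense in $C^2$ on compact cubes (Pinkus, 1999, Theorem 4.1). It therefore suffices to construct a smooth field $F_0$, with derivatives up to order two bounded by $1/2$, that tolerates disturbances of size $2\sigma$. Approximating $F_0(\kappa)+\kappa$ closely enough gives an admissible network (1) that tolerates $\sigma$. Hyperbolic attracting fixed points and cycles persist under this approximation.

### S2.1 Slow manifolds and fixed points

Take $F_0=0$ and place the cues on a grid of spacing $5\sigma T$ in $[-\frac12,\frac12]^K$. For $\sigma T\le1/4$, this holds $\gtrsim(\sigma T)^{-K}$ cues. For larger $T$, that term is bounded by a constant.

Next take $(F_0)_i=-3\sigma\sin(c\kappa_i/\sqrt\sigma)$, with $c$ small. The derivative bounds hold, and each sink lies in its own trapping box of side $\pi\sqrt\sigma/c$. This holds $\gtrsim\sigma^{-K/2}$ cues forever, and completes Theorem 1 for $K\le3$.

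### S2.2 Limit cycles

Let $K\ge4$ and $d=K-1$. We use one angle and $d$ registers. The registers use the Cantor-set coding of Moore (1990) and Siegelmann & Sontag (1995). Bits are moved by copying and uncopying, as in reversible computation (Bennett, 1973).

*Registers.* Put $a=\frac12(1-1/\Lambda)$, so that $a^p\asymp2^{-p}$ for $p\le\Lambda$. A register with bits $w_1,\dots,w_p\in\{0,1\}$ and residual $|e|\le1$ has value
$$y=\sum_{i=1}^p(w_i-\tfrac12)a^{i-1}+a^pe .$$
Bit $w_i$ has *depth* $i$ and *height* $p+1-i$. The first $i$ bits determine intervals separated by gaps of at least $a^{i-1}/\Lambda$. Hence there is a smooth $D_i:\mathbb R\to[0,1]$ equal to $w_i$ on these intervals, with $\|D_i\|_{C^2}\lesssim\Lambda^24^i$.

*Moves.*- Scaling by $a$ and translating by $-1/2$ pushes a zero on top of a register. The inverse removes a top zero.
- For $l\ne m$, the shear $y_l\mapsto y_l\pm a^{j-1}D_i(y_m)$ adds or subtracts the bit at depth $i$ of register $m$ at depth $j$ of register $l$.
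- To move a bit into a zero slot of another register, add it there and then subtract the copy from the original.
- To transfer a top bit, push a zero on the destination, move the bit, and remove the zero left behind.

Each scaling, translation and shear is the time-one map of a vector field, and none of the moves changes a residual. The field of a shear has $C^2$ norm $O(\Lambda^2)$ if
$$i=1\qquad\text{or}\qquad j\ge2i-2.\tag{S10}$$
In particular, transfers of top bits satisfy (S10).

*A correcting sweep.* Start with all registers of length $U=(2d-1)s$, where the integer $s$ is chosen below. Push a zero on each.

For $g=U,U-1,\dots,1$, the row at height $g+1$ is zero. Move the bit at height $g$ of each register $m$ into height $g+1$ of register $m+1$, modulo $d$. This moves the zero row down by one.

When the zero row reaches the bottom, translate each register by $a^U/2$. It is again a register of length $U$, now with residual $ae$. A sweep thus shifts the words cyclically and multiplies every error by $a<1/2$.

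*Keeping the curvature small.* Each shear in the sweep reads some height $g$ of a register $m$ and writes a height $g'\le g+1$ of a register $l$. Prepare it as follows.

Transfer top bits from $m$ to the other registers, at most $s$ to each, until $m$ has length $\max(g,ds+1)$. This requires at most $(d-1)s$ transfers. Then push zeros on $l$ until it has length $2ds+1$. The heights in question are unchanged, and their depths are now
$$i=\max(1,ds+2-g),\qquad j=2ds+2-g'.$$
If $i>1$, then $j\ge2i+g-3\ge2i-2$. So (S10) holds. Apply the shear and undo the preparation.

No register is ever longer than $2ds+1$. For $2ds+1\le\Lambda$, a sweep consists of $O(\Lambda^2)$ scalings, translations and shears. Their order does not depend on the stored bits.

*An autonomous field.* Concatenate $d$ sweeps, and let $P=O(\Lambda^2)$ be the number of elementary maps. Multiply each generating field by a smooth bump of integral one, supported in its own unit interval. This gives
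$$\dot\vartheta=1,\qquad\dot y=G(\vartheta,y),\qquad\vartheta\in\mathbb R/P\mathbb Z,$$
with $|G|\lesssim1$ and $\|G\|_{C^2}\lesssim\Lambda^2$ on $[-3,3]^d$. Each of the $2^{dU}$ arrays of bits gives a distinct limit cycle, whose return map has derivative $a^dI$.

Embed this system in $\mathbb R^K$ by
$$(\vartheta,y)\mapsto\tfrac1{10}\big((5+y_1)\cos\tfrac{2\pi\vartheta}P,\ (5+y_1)\sin\tfrac{2\pi\vartheta}P,\ y_2,\dots,y_d\big).$$
Cut the field off outside $y\in[-2,2]^d$, a region that contains all trajectories used. Its $C^2$ norm is $O(\Lambda^2P^2)=O(\Lambda^6)$. Divide by $C\Lambda^6$ to obtain $F_0$.

*Robustness.* Use $\vartheta$ as the time variable. A disturbance of size $2\sigma$ changes $dy/d\vartheta$ by $O(\Lambda^8\sigma)$.

Within a sweep, measure each register's deviation from its cycle in units that start at $a^U$ and follow that register's scalings. These units are always $\gtrsim4^{-ds}$. While all residuals are at most one, every $D_i$ takes its undisturbed value, so only the disturbance changes the residuals. Their total change in a sweep is at most
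$$C\Lambda^{10}\sigma\,4^{ds}.$$
Choose $s$ as large as possible so that this is at most $1/4$. Then $2ds+1\le\Lambda$ for small $\sigma$.

A residual that starts a sweep at most $1/2$ stays at most $3/4$, and starts the next sweep at most $3a/4<1/2$. The tubes $|e|\le1$ around different cycles are disjoint, because within each sweep they are flow images of disjoint boxes. The field therefore holds
$$2^{dU}=(4^{ds})^{d-1/2}\gtrsim(\Lambda^{10}\sigma)^{3/2-K}$$
cues forever. This completes Theorem 1. ∎
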